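# The sharp measurement threshold of decomposition methods for Gaussian linear inverse problems with sublinear sparsity

Claude

*Autonomous unpublished manuscript*

**Keywords:** linear inverse problem, sparse solution, decomposition pursuit, phase transition, communication complexity, stopping set

## Abstract

Decomposition methods recover a $K$-sparse vector in $\mathbb R^n$ by splitting the measurement matrix into column blocks and passing partial results between them. This paper determines how many measurements such methods need. The matrix is Gaussian, the blocks are fixed and of comparable size, the support is random within the blocks, and $K\to\infty$ sublinearly in $n$. Local computation and interaction are unrestricted, except that the blocks exchange at most $K(n/K)^{\beta+o(1)}$ bits or columns, where $0\le\beta<1$. For every pattern of amplitudes and every level of Gaussian noise, we identify the smallest achievable error, up to arbitrarily small relative changes in the error and in the number of measurements. It is attained by a decomposition pursuit that solves its subproblems exactly. In particular, suppose that the data are noiseless, the nonzero entries have equal magnitude, and the largest share of the support in one block is $\rho<1$. Then the threshold for exact recovery is

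$$2\min\Big\{1-\beta,\ \frac{\rho}{-\ln(1-\rho)}\Big\}\,K\ln(n/K)$$

measurements, whereas $K+1$ suffice without decomposition. The lower bound uses no complexity assumption.

## 1. Introduction

Let $x^*\in\mathbb R^n$ be an unknown signal with $K$ nonzero entries. We consider the linear inverse problem of estimating $x^*$ from a matrix $A\in\mathbb R^{m\times n}$ and the data

$$y=Ax^*+\nu, \tag{1.1}$$

where $\nu$ is noise. When $n$ is very large, it is natural to write $A=[A_1,\dots,A_p]$ and work with one block at a time.

Zhao, Sun, Liu and Yu [20] developed this idea into general decomposition pursuit (GDP), which calls an arbitrary sparse solver on each block and merges the results. In their Gaussian experiments, GDP recovers more signals than its own inner solver, and two blocks do better than three. They leave the effect of the partition open. Their convergence theorem does not give a number of measurements, because its restricted isometry condition cannot be met (see remark 4.9).

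Their framework raises a basic question. *If the inner solvers and the coordination between blocks are as good as possible, what can decomposition recover, and how does this depend on the partition?* Three lines of earlier work bear on this question.

**Limits for unrestricted decoders.** Without noise, exhaustive search recovers a fixed signal from $K+1$ generic measurements [8]. With noise, Jin, Kim and Rao [13] related support recovery to the multiple-access channel. Reeves, Xu and Zadik [16] found an all-or-nothing transition for sufficiently sparse binary signals. Results of this kind describe what one block can do when it treats the others as noise. They do not control repeated exchanges between blocks.

**Limits for restricted algorithms.** The threshold of $\ell_1$-minimization is about $2K\ln(n/K)$ for small $K/n$ [6], and successive decoding benefits from unequal amplitudes [14]. Evidence of hardness at small sample sizes comes from the overlap gap property [9] and from low-degree polynomials [1]. These arguments do not apply to an inner solver that may search its block exhaustively.

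**Distributed methods.** Basis pursuit can be distributed over column blocks [15]. Communication lower bounds for sparse regression are known when the rows are split [2]. There are also recent bounds for estimation from feature-split data [17, 21] and for detecting planted structures with limited memory [10]. To our knowledge, none of these determines the measurement threshold for interacting column blocks.

We answer the question for Gaussian matrices with sublinear sparsity, under assumption 2.2 and a communication budget of $K(n/K)^{\beta+o(1)}$. The answer is expressed through *stopping sets*. These are parts of the signal in which no block can decode anything, even with the help of the columns that the other blocks can shortlist.

The paper makes three contributions. First, we prove that no decomposition method recovers a nonvanishing fraction of the total energy of a stopping set (theorem 4.7). This is the main result. The proof attaches to each block a short list of columns that accounts for what its messages have revealed. The number of true columns on these lists starts at zero, and a change in a single block cannot make it large.

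Second, we give an algorithm that recovers everything outside a stopping set, up to an arbitrarily small relative error (theorem 4.2). It needs neither the amplitudes nor the noise level.

Third, we evaluate the threshold for standard noiseless signals (section 5). For equal magnitudes, equal shares and $\beta=0$, it is $K\log_2(n/K)\approx1.443K\ln(n/K)$ with two blocks and about $1.644K\ln(n/K)$ with three. It increases to the $\ell_1$ threshold as $p$ grows. For Gaussian amplitudes, $\beta=0$ and fixed $p$, it is about $0.428K\ln(n/K)$ for every partition in which no block holds more than two thirds of the support.

## 2. Preliminaries

**Notation:** We write $[K]=\{1,\dots,K\}$ and $L=\ln(n/K)$, and $\|\cdot\|$ is the Euclidean norm. The columns of $A$ are $a_1,\dots,a_n$. The block $A_i$ has index set $N_i$ of size $n_i$. The vector $x_F$ agrees with $x$ on $F$ and vanishes on the complement $\overline F$. The projection onto the orthogonal complement of the range of the submatrix $A_F$ is $P_F^\perp$, and $r_F=P_F^\perp y$. The restricted isometry constant $\delta_s$ of a matrix $Z$ is the least $\delta$ with $|\|Zz\|^2-\|z\|^2|\le\delta\|z\|^2$ for all $s$-sparse $z$.

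**Definition 2.1.** A *decomposition method* has $p$ agents. Agent $i$ holds $A_i$, and all agents see $y$, a common random seed and a public board. They post messages one at a time. A message is either one bit or one column of the sender's block, given exactly and with its index.

The public information determines who posts next and when the method stops. Agent $i$ then outputs the part $\widehat x_i\in\mathbb R^{n_i}$ of the estimate $\widehat x$. The messages and output of an agent are arbitrary Borel functions of its block and the public information. The *cost* of the method is the largest number of messages over all inputs.

A *pattern* consists of nonzero amplitudes $\xi_1,\dots,\xi_K$ and a partition $\mathcal K_1,\dots,\mathcal K_p$ of $[K]$, which assigns the amplitudes to blocks.

**Assumption 2.2.** The entries of $A$ are independent $\mathcal N(0,1)$ variables, and $\nu\sim\mathcal N(0,\sigma^2I)$ with $\sigma\ge0$. The nonzero entries of the signal are $x^*_{\pi_j}=\xi_j$, where $\pi$ is uniform among the injections that send each $\mathcal K_i$ into $N_i$. The objects $A,\nu,\pi$ and the seed are independent. Constants $\alpha>0$ and $\beta\in[0,1)$ are fixed, and as $n\to\infty$,

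$$K\to\infty,\qquad \frac{m}{2KL}\to\alpha,\qquad \frac{n\ln n}{\min_i n_i}=(n/K)^{o(1)}. \tag{2.1}$$

The last condition holds, for example, if each block contains a fixed positive fraction of the columns and $K\le n^c$ with $c<1$. It implies $L\to\infty$ and $p\ln n=e^{o(L)}$. The pattern and $\sigma$ may vary arbitrarily with $n$, and all our estimates are uniform in them. We measure accuracy by the prediction error

$$\operatorname{Err}(\widehat x)=\sigma^2+\|\widehat x-x^*\|^2 .$$

**Definition 2.3.** For $U\subseteq[K]$ and $\alpha'>0$, let

$$E(U)=\sigma^2+\sum_{j\in U}\xi_j^2,\qquad H_{\alpha'}(U)=\{j\in U:\ \alpha'K\xi_j^2>(1-\beta)E(U)\}.$$

We call $U$ an *$\alpha'$-stopping set* if

$$E(U\setminus I)\ge e^{-|I|/(\alpha'K)}E(U)\quad\text{for all } i \text{ and all } I\subseteq H_{\alpha'}(U)\cup(U\cap\mathcal K_i). \tag{2.2}$$

The maximum of $E(U)$ over all $\alpha'$-stopping sets is denoted by $\mathcal E(\alpha')$.

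The name is borrowed from iterative decoding [5]. The empty set is always a stopping set. A stopping set remains one when $\alpha'$ decreases, so $\mathcal E$ is nonincreasing. Taking $I=\{j\}$ in (2.2) gives

$$\alpha'K\xi_j^2\le E(U)\qquad(j\in U). \tag{2.3}$$

We use two known results. The first collects standard Gaussian estimates (see, e.g., [8, chapters 7–9]).

**Lemma 2.4.** *For $0<z<1$, one has $\mathbb P(|\chi_d^2-d|>zd)\le2e^{-dz^2/8}$. For $z>0$ and $d\le m$, all singular values of a standard Gaussian $m\times d$ matrix lie within $\sqrt d+z$ of $\sqrt m$, except with probability at most $2e^{-z^2/2}$.*

The second is Zhang's guarantee for orthogonal matching pursuit (OMP), stated for the residual.

**Lemma 2.5 [19].** *There is a universal constant $C_0$ with the following property. If $Z$ satisfies $\delta_{31s}\le1/3$, then $30s$ steps of OMP on the data $(b,Z)$ leave a residual of norm at most $C_0\|b-Zz\|$, for every $b$ and every $s$-sparse $z$.*

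## 3. Penalized decomposition pursuit

We first explain the idea. Suppose that the amplitudes indexed by $U$ have not been found. The column carrying $\xi_j$ has correlation about $\sqrt{m\xi_j^2/E(U)}$ with the normalized residual. Only about $K(n/K)^\beta$ other columns have correlation above $\sqrt{2(1-\beta)L}$. Hence correlation screening [7] can put most of the columns indexed by $H_\alpha(U)$ on the board.

Agent $i$ can then search among these columns and its own. Finding a set $I$ raises the log-likelihood by about $\frac m2\ln(E(U)/E(U\setminus I))$, while $|I|$ wrong columns can raise it by about $|I|L$. Condition (2.2) says that the first gain never exceeds the second.

This leads to the following algorithm, which we call penalized decomposition pursuit (PDP). It keeps the solve-and-merge structure of GDP and uses an information criterion of the type in [3].

**PDP.** Input $A=[A_1,\dots,A_p]$, $y$, $K$, $\beta$, a penalty $\lambda>0$ and an iteration limit $T$. Set

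$$s=\lfloor10^{-4}\min\{K,m/(2L)\}\rfloor,\qquad B_0=\lceil2KL^2e^{\beta L}\rceil,\qquad F^{(0)}=\emptyset,\qquad k=0.$$

**S1** Starting from $F^{(k)}$, perform $30s$ steps of OMP. In each step, every agent posts its column that is most correlated with the current OMP residual.

**S2** Every agent posts its $B_0$ columns with the largest values of $|a_j^Tr_{F^{(k)}}|$, or all its columns if it has fewer.

**S3** Let $\Pi$ be the set of indices posted so far. Each agent $i$ solves

$$\min\big\{e^{\lambda|F|}\|r_F\|^2:\ F^{(k)}\subseteq F\subseteq\Pi\cup N_i,\ |F|\le2K\big\} \tag{3.1}$$

and posts those columns of a minimizer that lie in its block.

**S4** Let $F^{(k+1)}$ solve (3.1) with $\Pi\cup N_i$ replaced by the set of all posted indices. Increase $k$ by one. If $k=T$ or $r_{F^{(k)}}=0$, output the least-squares solution supported on $F^{(k)}$. Otherwise return to S1.

For fixed $T$, the cost of PDP is $O(pB_0)=K(n/K)^{\beta+o(1)}$. The subproblems in S3 can be solved in parallel. They are combinatorial, and we do not claim that PDP runs in polynomial time.

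**Remark 3.1.** Definition 2.1 covers GDP with any inner solver, provided that the nonzero entries of the subproblem solutions are transmitted with $b$ bits each. An iteration then costs $O(pKb)$, since the projection steps involve only posted columns. The definition also covers OMP, at cost $p$ per step, and hard thresholding pursuit, CoSaMP and subspace pursuit, at cost $O(pK)$ per iteration in exact arithmetic. Exchanging rounded products $A_iz_i$ costs $pmb$. Thus $\beta=0$ already permits $(n/K)^{o(1)}$ iterations of these methods with $b=(n/K)^{o(1)}$, and $K(n/K)^{o(1)}$ steps of OMP.

## 4. Analysis of decomposition methods

Assumption 2.2 is in force throughout this section, and $n$ is sufficiently large.

### 4.1. Error of PDP

In this subsection we fix $\pi$ and identify $[K]$ with $S=\operatorname{supp}(x^*)$. For $F\subseteq[n]$, put

$$e(F)=E(S\setminus F),\qquad w(F)=|F\setminus S|,\qquad \tau=\sqrt{2(1-\beta)L}.$$

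Since the iterates depend on $A$, we need estimates that hold for all index sets at once.

**Lemma 4.1.** *With probability tending to one, the following statements hold uniformly over all $F$ with $|F|\le2K$, where $w=w(F)$.*

*(a) $e^{-2wL/m-o(1)}\,m\,e(F)\le\|r_F\|^2\le\|y-Ax_F^*\|^2\le e^{o(1)}\,m\,e(F)$.*

*(b) If $e(F)>0$, at most $B_0$ columns satisfy $|a_j^Tr_F|\ge\tau\|r_F\|$.*

*(c) If $e(F)>0$, then*

$$\sum_{j\in S\setminus F}\Big(\frac{a_j^Tr_F}{\|r_F\|}-\frac{x_j^*\|r_F\|}{e(F)}\Big)^2\le4wL+14K.$$

*(d) If $w\le32s$, the eigenvalues of $A_F^TA_F/m$ lie in $[2/3,4/3]$.*

**Proof.** We have $\sum_Fe^{-w(F)L}\le2^K(1+K/n)^n\le(2e)^K$. It therefore suffices to bound the failure probability for each $F$ by $e^{-wL-3K}$.

(a) We may assume $e(F)>0$. Let $J=F\cap S$ and $d=m-|J|$. The variables $\|y-Ax_F^*\|^2/e(F)$ and $\|r_J\|^2/e(F)$ have laws $\chi_m^2$ and $\chi_d^2$, and they depend on $F$ only through $J$. By lemma 2.4 with $z=L^{-1/4}$, both equal $(1+o(1))m$ for all $2^K$ sets $J$, with probability tending to one.

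For $w\ge1$, rotation invariance shows that $\|r_F\|^2/\|r_J\|^2$ has the law of $X/(X+Y)$, where $X\sim\chi^2_{d-w}$ and $Y\sim\chi_w^2$ are independent. For $0<z<1$, Markov's inequality applied to $\exp\{\frac{d-w}{2dz}(zY-(1-z)X)\}$ gives

$$\mathbb P\Big(\frac X{X+Y}\le z\Big)\le(ed/w)^{w/2}z^{(d-w)/2}.$$

The first factor is $e^{O(K\ln L)}$, and $d-w\ge m-2K$. For $z=\exp(-2wL/m-L^{-1/2})$, the bound is at most $\exp\{-wL-(\alpha-o(1))K\sqrt L\}$, which is small enough.

(b) The columns in $F$ are orthogonal to $r_F$, and those outside $S\cup F$ are independent of it. The number of the latter that reach the threshold is binomial, with mean at most $ne^{-\tau^2/2}=Ke^{\beta L}$. By Chernoff's bound, it reaches $B_0/2$ with probability at most $e^{-B_0/2}\le e^{-wL-3K}$. The set $S$ adds at most $K\le B_0/2$ columns.

(c) Condition on $A_F$. The Gaussian vectors $P_F^\perp a_j-x_j^*r_F/e(F)$, $j\in S\setminus F$, are jointly independent of $r_F$, and their joint covariance is at most the identity. The sum is therefore stochastically dominated by $\chi_K^2$. Now use $\mathbb P(\chi_K^2>z)\le2^{K/2}e^{-z/4}$.

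(d) Apply lemma 2.4 with $z^2=2wL+8K$. The relative deviation of the singular values from $\sqrt m$ is at most $\sqrt{64sL/m}+o(1)<0.06$. □

**Theorem 4.2.** *Suppose that assumption 2.2 holds. Let $0<\alpha'<\alpha$ and $\epsilon>0$, and set $\lambda=2/((\alpha+\alpha')K)$. There is a constant $T=T(\alpha,\alpha',\epsilon)$ such that PDP has cost $K(n/K)^{\beta+o(1)}$ and, with probability tending to one,*

$$\operatorname{Err}(\widehat x)\le(1+\epsilon)\,\mathcal E(\alpha').$$

**Proof.** Work on the event of lemma 4.1, and write $e_k=e(F^{(k)})$ and $w_k=w(F^{(k)})$. By (a), the residual vanishes exactly when $e_k=0$. In that case $\sigma=0$ and $\widehat x=x^*$, because any $2K$ columns are almost surely independent. We may therefore assume $e_k>0$ for all $k\le T$. Let $\kappa>0$ be a small constant, to be chosen at the end.

*Step 1: few wrong columns are selected.* The set $F^{(k)}\cup(F^{(k+1)}\cap S)$ is feasible in S4, and it has the same value of $e(\cdot)$ as $F^{(k+1)}$. Comparing the two objective values through (a) gives

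$$(\lambda-2L/m)\,w_{k+1}\le\lambda w_k+o(1).$$

Here $K(\lambda-2L/m)$ has a positive limit. Since $T$ is constant, induction gives $w_k=o(K)$, and hence $\|r_{F^{(k)}}\|^2=(1+o(1))me_k$, for all $k\le T$.

The objective value of $F^{(k+1)}$ is at most the optimal value of every subproblem. So every set $F$ that is feasible in (3.1) for some agent satisfies

$$e_{k+1}\le e^{\lambda|F\setminus F^{(k)}|+o(1)}\,\|r_F\|^2/m. \tag{4.1}$$

*Step 2: some iteration makes little progress.* Let $F=F^{(k)}$. By (d) and the identity $\|P_F^\perp Az\|=\min_v\|Az+A_Fv\|$, the matrix $m^{-1/2}P_F^\perp A_{\overline F}$ satisfies $\delta_{31s}\le1/3$. Step S1 is OMP for this matrix, and the enlarged index set it produces is feasible in (3.1). Lemma 2.5, (a) and (4.1) give a constant $C_1=C_1(\alpha,\alpha')$ such that

$$e_{k+1}\le C_1\,e(F^{(k)}\cup I)\qquad\text{for all } I\subseteq S \text{ with } |I|\le s.$$

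Choose a positive integer $D$ with $C_1e^{-\kappa(D-1)}<1$, and put $T=D\lceil2\cdot10^4/\min\{1,\alpha\}\rceil$. Suppose that $e_{k+1}\le e^{-\kappa}e_k$ for every $k<T$. Then $e_{k+D}<e(F^{(k)}\cup I)$ for all such $I$ and all $k\le T-D$. Thus every $D$ iterations add more than $s$ elements of $S$, which contradicts $sT/D\ge K$.

Fix $k<T$ with $e_{k+1}>e^{-\kappa}e_k$. Let $U=S\setminus F^{(k)}$, $u_j=\xi_j^2/e_k$ and $u(I)=\sum_{j\in I}u_j$. Let $\Pi$ be as in S3 of this iteration. By (4.1) and (a),

$$1-u(I)\ge e^{-\lambda|I|-2\kappa}\qquad\text{for all } i \text{ and all } I\subseteq U\cap(\Pi\cup N_i). \tag{4.2}$$

*Step 3: most of $U$ is a stopping set.* In this step, the constants in $O(\cdot)$ depend only on $\alpha$ and $\alpha'$. Put $\lambda'=1/(\alpha'K)$ and $\lambda''=(\lambda+\lambda')/2$, so that $\lambda<\lambda''<\lambda'$. Define

$$X=\{j\in U\setminus\Pi:\ u_j>(1-\beta)\lambda\},\qquad Y=\{j\in U\cap\Pi:\ u_j>\lambda''\}.$$

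By (b), a column in $X$ has normalized correlation less than $\tau$ with $r_{F^{(k)}}$. For such a column, $\tau^2<mu_j\cdot2L/(m\lambda)$, and $2L/(m\lambda)$ has a limit less than one. Its term in (c) is therefore at least a positive constant times $mu_j$. Since $w_k=o(K)$, we obtain $u(X)=o(1)$.

Applying (4.2) to $Y$ gives $u(Y)\le\lambda|Y|+2\kappa\le(\lambda/\lambda'')u(Y)+2\kappa$, so $u(Y)=O(\kappa)$. The set $U'=U\setminus(X\cup Y)$ therefore satisfies

$$E(U')=(1-O(\kappa))e_k,\qquad u_j\le\lambda''\quad(j\in U').$$

For small $\kappa$, every $j\in H_{\alpha'}(U')$ has $u_j>(1-\beta)\lambda$, and so belongs to $\Pi$. Let $I\subseteq H_{\alpha'}(U')\cup(U'\cap N_i)$. If $|I|\le\sqrt\kappa K$, then

$$\ln\frac{E(U')}{E(U'\setminus I)}\le\frac{e_k\,u(I)}{E(U'\setminus I)}\le(1+O(\sqrt\kappa))\lambda''|I|\le\lambda'|I|.$$

If $|I|>\sqrt\kappa K$, then (4.2) and $\lambda|I|=O(1)$ give

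$$\frac{E(U'\setminus I)}{E(U')}\ge e^{-\lambda|I|-2\kappa}-O(\kappa)\ge e^{-\lambda|I|-O(\kappa)}\ge e^{-\lambda'|I|}.$$

Thus $U'$ is an $\alpha'$-stopping set when $\kappa$ is small, and $e_T\le e_k\le(1+O(\kappa))\mathcal E(\alpha')$.

*Step 4: the final projection.* Let $F=F^{(T)}$. By Pythagoras' theorem, (a) and step 1,

$$\|A(\widehat x-x_F^*)\|^2=\|y-Ax_F^*\|^2-\|r_F\|^2=o(me_T).$$

By (d), $\|\widehat x-x_F^*\|^2=o(e_T)$. Hence $\operatorname{Err}(\widehat x)=(1+o(1))e_T$, and a sufficiently small $\kappa$ completes the proof. □

### 4.2. A lower bound for every decomposition method

Without noise, the blocks together determine $x^*$ exactly. The proof must therefore use the fact that each message comes from a single block. We establish four lemmas before stating the main result.

The first is a version, for general product spaces, of the decomposition into dense sources used in cryptography and communication complexity [4, 11, 18]. Let $\mu$ be a product probability measure on $\Omega^W$, where $W$ is finite. For $Q\subseteq W$, let $\mu(R\mid a_Q)$ be the measure of the section of $R$ obtained by fixing the coordinates in $Q$ at $a_Q$. It is defined for every $a_Q$.

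**Lemma 4.3.** *Let $\Delta>0$. Every measurable $R\subseteq\Omega^W$ has a partition into a set $R^*$ with $\mu(R^*)\le e^{-\Delta}$ and sets $R^Q$, $|Q|\le\Delta$, such that*

$$\mu(R^Q\mid a_{Q'})\le e^{|Q'\setminus Q|}\,\mu(R^Q\mid a_Q)\qquad\text{for all } Q'\supseteq Q \text{ and all } a. \tag{4.3}$$

**Proof.** Process the subsets of $W$ in a fixed order of nonincreasing size, starting with $R'=R$. On reaching $Q$, put

$$G_Q=\{a:\ \mu(R'\mid a_Q)\ge e^{|Q|-\Delta}\},\qquad R^Q=R'\cap G_Q,$$

and replace $R'$ by $R'\setminus G_Q$. The set $G_Q$ is empty if $|Q|>\Delta$. Membership in $G_Q$ depends only on $a_Q$, so from this point on $\mu(R'\mid a_Q)<e^{|Q|-\Delta}$ for every $a$.

A proper superset $Q'$ of $Q$ was processed before $Q$. For $a\in G_Q$, it follows that

$$\mu(R^Q\mid a_{Q'})\le e^{|Q'|-\Delta}\le e^{|Q'\setminus Q|}\mu(R^Q\mid a_Q).$$

For $a\notin G_Q$, both sides of (4.3) vanish. The last set processed is empty, so the final remainder $R^*$ has measure less than $e^{-\Delta}$. □

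If $R$ depends measurably on a parameter, then so do the pieces, by Fubini's theorem.

**Reduction to sections.** Fix $\alpha'>\alpha$, a nonempty $\alpha'$-stopping set $U$, and a method of cost $B\le K(n/K)^{\beta+o(1)}$. Rescale so that $E(U)=1$. In this subsection,

$$\lambda=\frac1{\alpha'K},\qquad H=H_{\alpha'}(U),\qquad U_i=H\cup(U\cap\mathcal K_i),$$

$$u(J)=\sum_{j\in J}\xi_j^2,\qquad c(J)=|J\cap H|+(1-\beta)|J\setminus H|.$$

Definition 2.3 and (2.3) give

$$1-u(I)\ge e^{-\lambda|I|}\quad(I\subseteq U_i),\qquad u(J)\le\lambda c(J)\quad(J\subseteq U). \tag{4.4}$$

Let $M=\lfloor\min_in_i/K\rfloor=e^{L-o(L)}$. We generate $\pi$ in two stages. First choose uniformly random disjoint *sections* $V_j$ of size $M$, with $V_j\subseteq N_i$ for $j\in\mathcal K_i$. Then choose the positions $\pi_j\in V_j$ independently and uniformly. By symmetry, $\pi$ has the required law.

Put $V=\bigcup_{j\in U}V_j$. Condition on the sections, the seed, the positions $\pi_j$ with $j\notin U$, and all columns outside $V$. After subtracting the known part of the data, we have

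$$y=\sum_{j\in U}\xi_ja_{\pi_j}+\nu .$$

Denote this model by $\mathbb P$. Let $\mathbb P_0$ be the model in which $y\sim\mathcal N(0,I)$ is independent of the columns and of $\pi$. The method can be run in either model.

For $J\subseteq U$ with $u(J)<1$, define

$$h_J=(1-u(J))^{-m/2}\exp\Big\{\frac{\|y\|^2}2-\frac{\|y-\sum_{j\in J}\xi_ja_{\pi_j}\|^2}{2(1-u(J))}\Big\}.$$

Given $\pi$, this is the density of $(y,a_D)$ under $\mathbb P$ relative to $\mathbb P_0$, for any $D\subseteq V$ with $\{j:\pi_j\in D\}=J$. Put

$$\Gamma_J=(1-u(J))^{-m/2}e^{mL^{-1/4}},\qquad \bar h_J=h_J\,\mathbf 1\{h_I\le\Gamma_I\text{ for all }I\subseteq J\}.$$

Let $\mathcal T$ be the event that $h_J\le\Gamma_J$ for all $J$ with $u(J)<1$. Under $\mathbb P$, the exponent in $h_J$ is half the difference of two $\chi_m^2$ variables. Lemma 2.4 and a union bound over $J$ give $\mathbb P(\mathcal T)\to1$.

Under $\mathbb P_0$, integrating $h_J$ over the columns $a_{\pi_j}$, $j\in J\setminus I$, gives $h_I$. Consequently,

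$$\mathbb E_0\big[\bar h_J\mid y,\pi,(a_{\pi_j})_{j\in I}\big]\le\Gamma_I\qquad(I\subseteq J). \tag{4.5}$$

Let $\gamma=(1-\alpha/\alpha')/2$ and $\ell=\lceil\eta K\rceil$, where $\eta>0$ is a small constant.

**Lemma 4.4.** *Let $\eta$ be small enough in terms of $\alpha$ and $\alpha'$. If $J_0\subseteq U$, $|J_0|\le\ell$ and $I\subseteq U_i\setminus J_0$, then $u(J_0\cup I)<1$ and*

$$\ln\Gamma_{J_0\cup I}\le(1-\gamma)L\,(c(J_0)+|I|)+o(KL).$$

**Proof.** Put $a=u(J_0)$ and $b=u(I)$. By (4.4), we have $a\le\lambda c(J_0)=O(\eta)$ and $b\le-\ln(1-b)\le\lambda|I|\le1/\alpha'$. Thus $a\le(1-b)/2$ for small $\eta$, and

$$-\ln(1-a-b)=-\ln(1-b)+a+O(a^2+ab)\le(1+O(\eta))\lambda(c(J_0)+|I|).$$

Multiply by $m/2$ and use $m\lambda/2=(1-2\gamma+o(1))L$. □

From now on, $\eta$ is as in lemma 4.4.

**The lists.** We modify the method in two ways. First, the agents take turns cyclically for exactly $pB$ turns, and post a pass symbol when they have nothing to say. Second, at the end each agent *nominates* the indices of the $\lceil KL\rceil$ largest-magnitude entries of its output within $V$, or all its indices in $V$ if there are fewer. It does so by posting those columns.

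The modified method has $B'=p(B+\lceil KL\rceil)$ turns. Each message has a *label*, which is a bit, a pass or a column index. Set $\Delta=B'\ln(n+3)+3KL$.

We treat the columns in $V_H=\bigcup_{j\in H}V_j$ as public, and call $W_l=(V\cap N_l)\setminus V_H$ the private columns of agent $l$. Fix a sequence $v$ of $t$ labels. Let $\Pi$ consist of $V_H$ and the indices in $V$ that occur in $v$.

For given $(y,a_\Pi)$, let $R_l$ be the set of values of $a_{W_l\setminus\Pi}$ for which agent $l$ produces each of its labels in $v$ when shown the preceding messages. By induction on the turns, the method produces $v$ if and only if

$$a_{W_l\setminus\Pi}\in R_l\quad\text{for every } l. \tag{4.6}$$

Apply lemma 4.3 to each $R_l$, with the standard Gaussian measure on the columns. For an agent that has not yet had a turn, use the single piece $R_l^\emptyset=R_l$.

In a run of the method, agent $l$ is *exceptional* at time $t$ if its unposted private columns lie in $R_l^*$. We then put $Q_l^t=\emptyset$. Otherwise these columns lie in a unique piece $R_l^Q$, and we put $Q_l^t=Q$. The set $R_l$, its partition and the status of agent $l$ change only on that agent's turns.

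Let $Q^t$ be the union of the lists $Q_l^t$, the posted private indices, and the indices nominated by time $t$. By (2.1),

$$|Q^t\setminus V_H|\le p\Delta+B'\le Ke^{(\beta+o(1))L},\qquad |Q^t\cap V_H|\le p\lceil KL\rceil=Ke^{o(L)}. \tag{4.7}$$

We track the true columns on the lists through

$$J^t=\{j\in U:\ \pi_j\in Q^t\}.$$

Let $i$ be the speaker at time $t$, and let $\mathcal B_t$ be the event that all of the following hold at that time:

- no agent other than $i$ is exceptional;
- $|J^t\setminus U_i|<\ell$;
- agent $i$ is exceptional or $|J^t|\ge\ell$.

The next lemma allows the unlisted true columns of the other agents to be treated as noise.

**Lemma 4.5.** *For every $t\le B'$, one has $\mathbb P(\mathcal B_t\cap\mathcal T)\le e^K\,\mathbb E_0\big[\mathbf 1_{\mathcal B_t}\,\bar h_{U_i\cup J^t}\big]$.*

**Proof.** Fix $\pi$, a label sequence $v$ of length $t$, and lists $Q_l$ for $l\ne i$. Put

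$$D=\Pi\cup W_i\cup\bigcup_{l\ne i}Q_l,\qquad J=\{j\in U:\pi_j\in D\}.$$

Consider the event that $\mathcal B_t$ occurs with these labels and lists. On this event $J=U_i\cup J^t$. Unless the event is empty, we therefore have $|J\setminus U_i|<\ell$, and $u(J)<1$ by lemma 4.4. By (4.6), the indicator of the event has the form

$$\Psi(y,a_D)\prod_{l\ne i}\mathbf 1\{a_{W_l\setminus\Pi}\in R_l^{Q_l}\}. \tag{4.8}$$

Bound $\mathbf 1_{\mathcal T}$ by the indicator in the definition of $\bar h_J$, which is also a function of $(y,a_D)$.

Under $\mathbb P$, condition on $a_D$, on $\nu$ and on all the true columns $a_{\pi_j}$. This fixes $y$ and hence the sets $R_l^{Q_l}$. The remaining columns are independent standard Gaussian vectors. Let $Q_l'$ be $Q_l$ together with the true indices in $W_l\setminus\Pi$. By (4.3), the conditional expectation of the product in (4.8) is

$$\prod_{l\ne i}\mu(R_l^{Q_l}\mid a_{Q_l'})\le e^K\prod_{l\ne i}\mu(R_l^{Q_l}\mid a_{Q_l}).$$

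The right-hand side depends only on $(y,a_D)$. We may therefore pass from $\mathbb P$ to $\mathbb P_0$ by inserting the density $h_J$. Under $\mathbb P_0$, the last product is exactly the conditional expectation of the product in (4.8) given $(y,a_D)$. Summing over $v$ and the lists, and averaging over $\pi$, proves the lemma. □

The last lemma uses a moment argument familiar from upper tails of subgraph counts [12].

**Lemma 4.6.** *Uniformly in $t\le B'$,*

$$\mathbb E_0\big[\mathbf 1_{\mathcal B_t}\,\bar h_{U_i\cup J^t}\big]\le\exp\{-\gamma(1-\beta)\ell L+o(KL)\}.$$

**Proof.** For a fixed label sequence, the columns $a_{W_i\setminus\Pi}$ are independent of $(y,a_\Pi)$ under $\mathbb P_0$. Hence the speaker is exceptional with probability at most $(n+3)^te^{-\Delta}\le e^{-3KL}$. On $\mathcal B_t$, lemma 4.4 gives $\bar h_{U_i\cup J^t}\le e^{KL+o(KL)}$. The exceptional case thus contributes at most $e^{-KL}$.

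In the other case, there is a set $J_0$ of size $\ell$ with $J^t\setminus U_i\subseteq J_0\subseteq J^t$, and then $U_i\cup J^t=U_i\cup J_0$. There are at most $2^K$ choices of $J_0$. Fix one, and put $J=U_i\cup J_0$. It suffices to bound

$$\mathbb E_0\big[\mathbf 1\{\pi_j\in Q^t\text{ for all }j\in J_0\}\,\bar h_J\big]. \tag{4.9}$$

Let $X(\pi_{J_0})$ be the average of $\bar h_J$ over the positions $\pi_j$ with $j\in U_i\setminus J_0$. Under $\mathbb P_0$, the positions are independent of the columns, of $y$ and hence of $Q^t$. So (4.9) is at most

$$\mathbb E_0\Big[\prod_{j\in J_0}\frac{|Q^t\cap V_j|}M\cdot\max_{\pi_{J_0}}X(\pi_{J_0})\Big].$$

If $d$ nonnegative numbers have sum at most $Kb$, their product is at most $b^de^K$, because $z\le be^{z/b}$. Apply this separately to $J_0\cap H$ and $J_0\setminus H$. By (4.7),

$$\prod_{j\in J_0}\frac{|Q^t\cap V_j|}M\le e^{-Lc(J_0)+o(KL)}. \tag{4.10}$$

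To bound the maximum, fix $\pi_{J_0}$ and let $q=\lceil L\rceil$. Write $X^q$ as an average of products of $q$ factors $\bar h_J$, with independent positions on $U_i\setminus J_0$.

Let $I\subseteq U_i\setminus J_0$ be the set of sections in which the last factor repeats a position of an earlier factor. Given the earlier positions, a particular set $I$ occurs with probability at most $(q/M)^{|I|}$. The columns of the last factor in the sections $J\setminus(J_0\cup I)$ occur in no other factor. By (4.5), integrating over them bounds the last factor by $\Gamma_{J_0\cup I}$. Repeating this for each factor in turn gives $\mathbb E_0X^q\le\Lambda^q$, where

$$\Lambda=\sum_{I\subseteq U_i\setminus J_0}(q/M)^{|I|}\,\Gamma_{J_0\cup I}\le e^{(1-\gamma)Lc(J_0)+o(KL)}.$$

The inequality follows from lemma 4.4 and $q/M=e^{-L+o(L)}$. There are $M^\ell$ values of $\pi_{J_0}$, and $q\ge\ln M$. Therefore

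$$\mathbb E_0\max X\le(M^\ell\Lambda^q)^{1/q}\le e^K\Lambda .$$

Together with (4.10), this bounds (4.9) by $e^{-\gamma Lc(J_0)+o(KL)}$. Finally, $c(J_0)\ge(1-\beta)\ell$. □

We can now prove the main result.

**Theorem 4.7.** *Suppose that assumption 2.2 holds, and let $\alpha'>\alpha$ and $0<\epsilon<1$. Every decomposition method of cost at most $K(n/K)^{\beta+o(1)}$ satisfies*

$$\operatorname{Err}(\widehat x)\ge(1-\epsilon)\,\mathcal E(\alpha')$$

*with probability tending to one. This holds even if the method knows the pattern and $\sigma$.*

**Proof.** Let $U$ attain $\mathcal E(\alpha')$. If $U$ is empty, the claim follows from $\operatorname{Err}(\widehat x)\ge\sigma^2$. Otherwise we use the construction above.

At time zero, no agent is exceptional and $J^0$ is empty. Suppose that $t$ is the first time at which some agent is exceptional or $|J^t|\ge\ell$. Only the speaker $i$ can change its status or its part of $Q^t$ at that time. Hence $J^t\setminus U_i=J^{t-1}\setminus U_i$, and $\mathcal B_t$ occurs. By lemmas 4.5 and 4.6, such a time exists with probability at most

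$$\mathbb P(\mathcal T^c)+B'\exp\{-\gamma(1-\beta)\eta KL+o(KL)\}.$$

This tends to zero, since $\ln B'\le\ln K+O(L)=o(KL)$.

With probability tending to one, fewer than $\ell$ true indices are therefore nominated. By (4.4), their total energy is at most $\lambda\ell$. Every index $j\in V$ that is not nominated satisfies $|\widehat x_j|\le\|\widehat x_V\|/\sqrt{KL}$. Also $\|x_V^*\|_1\le\sqrt K$. Hence

$$\langle\widehat x_V,x_V^*\rangle\le\|\widehat x_V\|\big(\sqrt{\lambda\ell}+L^{-1/2}\big).$$

Expanding $\|\widehat x_V-x_V^*\|^2$ and minimizing over $\|\widehat x_V\|$ gives

$$\operatorname{Err}(\widehat x)\ge\sigma^2+\|x_V^*\|^2-\big(\sqrt{\lambda\ell}+L^{-1/2}\big)^2=1-\eta/\alpha'-o(1).$$

Choose $\eta<\epsilon\alpha'$. All estimates are uniform in the variables on which we conditioned, so the theorem follows. □

For $\sigma=0$, define the *threshold* of a pattern by

$$\alpha^*=\sup\{\alpha'>0:\ \text{a nonempty }\alpha'\text{-stopping set exists}\},\qquad\sup\emptyset=0.$$

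Then $\mathcal E(\alpha')$ is positive for $\alpha'<\alpha^*$ and zero for $\alpha'>\alpha^*$. Theorems 4.2 and 4.7 give the following phase transition.

**Corollary 4.8.** *Suppose that assumption 2.2 holds with $\sigma=0$. If $\alpha>\limsup\alpha^*$, then PDP with suitable parameters returns $x^*$ exactly with probability tending to one. If $\alpha<\liminf\alpha^*$, then every decomposition method of cost at most $K(n/K)^{\beta+o(1)}$ returns $x^*$ with probability tending to zero.*

**Remark 4.9.** Theorem 4.5 of [20] cannot be used to locate this transition. Its condition (4.18) implies $4K\le m$ and $\delta_{4K}<K/(n-m(p-1))\le K/m$. No matrix with $n>m$ satisfies these inequalities. To see this, split a nonzero null vector supported on $m+1$ columns into $d=\lceil(m+1)/(2K)\rceil\le m/K$ disjointly supported $2K$-sparse pieces. Let $z_1$ be a piece of largest norm. Then

$$(1-\delta_{4K})\|z_1\|^2\le\|Az_1\|^2=-\sum_{l\ge2}\langle Az_1,Az_l\rangle\le(d-1)\delta_{4K}\|z_1\|^2,$$

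so $\delta_{4K}\ge1/d\ge K/m$.

## 5. Thresholds for standard signal models

In this section $\sigma=0$. By corollary 4.8, the critical number of measurements is $2\alpha^*K\ln(n/K)$.

### 5.1. Entries of equal magnitude

**Corollary 5.1.** *If all $|\xi_j|$ are equal and $\rho=\max_i|\mathcal K_i|/K<1$, then*

$$\alpha^*=\min\Big\{1-\beta,\ \frac{\rho}{-\ln(1-\rho)}\Big\}. \tag{5.1}$$

**Proof.** We may take $E(U)=|U|$ and $|\mathcal K_1|=\rho K$. Let $U$ be a nonempty $\alpha'$-stopping set. The set $H_{\alpha'}(U)$ is either empty or all of $U$, and the second case violates (2.2) with $I=U$. Hence $\alpha'K\le(1-\beta)|U|$, and in particular $\alpha'\le1-\beta$.

Put $a=|U\cap\mathcal K_1|$ and $b=|U|-a$. Let $g(a,b)=a/\ln(1+a/b)$, with $g(0,b)=b$. If $a=0$, we already have $\alpha'K\le g(a,b)$. If $a>0$, then (2.2) with $I=U\cap\mathcal K_1$ gives $b>0$ and the same inequality. The function $g$ is the logarithmic mean of $b$ and $a+b$, so it increases in both arguments. Thus $\alpha'\le g(\rho,1-\rho)$, which is the second term in (5.1).

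Conversely, let $\alpha'$ equal the right-hand side of (5.1). Then $H_{\alpha'}([K])$ is empty. Since $z/(-\ln(1-z))$ decreases on $(0,1)$, the set $[K]$ satisfies (2.2). □

The table gives the threshold for $\beta=0$. The shares $1:4$ and $1:1:3$ correspond to the partitions used in the synthetic experiments of [20].

| Shares of the support | Threshold divided by $K\ln(n/K)$ |
|---|---|
| $1:4$ | $0.994$ |
| $1:1:3$ | $1.310$ |
| $1:1$ | $1.443$ |
| $1:1:1$ | $1.644$ |
| $p$ equal shares, $p\to\infty$ | $2$ |

Formula (5.1) also shows when more communication helps. With two equal shares, the threshold stays at $K\log_2(n/K)$ until $\beta$ exceeds $1-1/(2\ln2)\approx0.279$.

### 5.2. Random amplitudes

The synthetic experiments in [20] use Gaussian amplitudes. For these, the partition matters much less.

**Corollary 5.2.** *Let $\beta=0$, let $p$ be fixed, and suppose that $|\mathcal K_i|\le2K/3$ for all $i$. Let the amplitudes be independent copies of a variable $\xi$ such that $|\xi|$ has a nonincreasing density on $(0,\infty)$. Put $G(t)=\mathbb E[\xi^2\mathbf 1\{|\xi|\le t\}]$. Then, in probability,*

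$$\alpha^*\to\alpha_0:=\sup_{t>0}G(t)/t^2 .$$

**Proof.** Apply (2.3) to the largest amplitude in a nonempty stopping set. This gives

$$\alpha^*\le\sup_{t>0}\frac1K\sum_{j=1}^K\frac{\xi_j^2}{t^2}\mathbf 1\{|\xi_j|\le t\}.$$

The functions $z\mapsto(z/t)^2\mathbf 1\{z\le t\}$ have total variation two on $[0,\infty)$. By the Glivenko–Cantelli theorem, the right-hand side tends to $\alpha_0$.

Now fix $0<\alpha'<\alpha_0$, and choose $t$ with $G(t)>\alpha't^2$. Let $U=\{j:|\xi_j|\le t\}$. With probability tending to one, $U$ is nonempty and $H_{\alpha'}(U)$ is empty. It then suffices to check (2.2) when the elements of $U\cap\mathcal K_i$ are removed in decreasing order of magnitude.

Since the density is nonincreasing, $G(zt)\ge z^3G(t)$ for $0\le z\le1$. After an element of magnitude $zt$ is removed, the remaining energy is

$$(K-|\mathcal K_i|)G(t)+|\mathcal K_i|G(zt)+o(K)\ge(1-o(1))KG(t)\,\frac{1+2z^3}3 ,$$

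uniformly in $i$ and $z$. The arithmetic–geometric mean inequality gives $(1+2z^3)/3\ge z^2$. Each removal therefore lowers the logarithm of the energy by at most $(1+o(1))t^2/(KG(t))<1/(\alpha'K)$. Thus $U$ is an $\alpha'$-stopping set. □

For Gaussian amplitudes, $G(t)=2\Phi(t)-1-2t\phi(t)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. Numerically, the supremum is attained near $t=1.37$, and $\alpha_0\approx0.214$. The threshold is then about $0.428K\ln(n/K)$. For the partitions in corollary 5.2, the best decomposition method thus improves on $\ell_1$-minimization by a factor of about $4.7$, and this factor does not depend on the number of blocks.

## 6. Conclusions

For Gaussian measurements with sublinear sparsity, stopping sets determine what a decomposition method with a given communication budget can recover. No choice of inner solvers or interaction does better, and PDP attains the bound in a constant number of outer iterations. Splitting a signal with entries of equal magnitude evenly between two blocks already raises the required number of noiseless measurements from at most $K+1$ to $K\log_2(n/K)$, when the cost is $K(n/K)^{o(1)}$.

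The results are asymptotic and concern a fixed partition. They do not cover sparsity proportional to $n$, or methods that regroup the columns at no cost. The upper bound uses exact subproblem solvers, while the lower bound applies to all solvers, including efficient ones.
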